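# Pairwise models in the perturbative regime: a short proof by counting spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise model can fit a small, sparsely active population well for reasons unrelated to how its elements interact. Roudi, Nirenberg and Latham made this quantitative. For $N$ neurons with mean spike probability $\delta$, they found that the error of an independent model is of order $(N\delta)^2$ and that of a pairwise model is of order $(N\delta)^3$, and they computed both prefactors. Here we give a short proof. We write the Kullback-Leibler divergence as a sum of nonnegative terms, one per firing pattern. If two distributions share their moments of order below $k$, inclusion-exclusion shows that only patterns with exactly $k$ spikes contribute at leading order. The two expansions are the cases $k=2$ and $k=3$, and the remainders are bounded uniformly in $N$. We also make explicit the regularity that the result requires, and determine when the maximum entropy model inherits it from the data.

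## 1 Introduction

A population of $N$ neurons has $2^N$ firing patterns, too many to sample once $N$ is moderately large. There has therefore been much interest in reports that models fitted only to rates and pairwise correlations reproduce the pattern probabilities of small populations [1, 2]. Roudi, Nirenberg and Latham [3] showed that such success is to be expected when the population emits much less than one spike per time bin. In that regime the error of a pairwise model, relative to that of an independent model, is small and proportional to $N-2$.

Several derivations are available. The original one puts both distributions in Sarmanov-Lancaster form, expands the divergence in a double Taylor series, extracts the leading part of every term, and resums. Roudi, Aurell and Hertz [4] gave two more. One expands the partition function of a Gibbs distribution. The other, the simplest we know of, approximates the entropy by a sum over isolated triplets and then takes the limit of low rates. A proof along those lines must also control the larger clusters that the approximation leaves out. Closely related is D'Alessandro's cluster expansion of the relative entropy [5], which expresses pattern probabilities through moments by inclusion-exclusion.

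Here we show that the divergence need not be expanded at all. Its leading term is, up to a small error, the contribution of the patterns with one particular number of spikes, and the other patterns can be bounded directly. The only tools are $\ln t\le t-1$ and the classical Bonferroni inequalities, familiar from Poisson approximation. The complete proof is in Methods, Secs. 5.1–5.3. The remaining subsections concern the scope of the hypotheses.

## 2 Results

### 2.1 Patterns, moments and goodness of fit

Consider $N\ge3$ binary variables $r_i$, and identify a firing pattern with the set $A\subseteq\{1,\dots,N\}$ of neurons that fire. For a distribution $x$, let $x(A)$ be the probability that *exactly* the neurons in $A$ fire. The probability that *at least* they fire is the moment

$$
m_x(A)=\Big\langle\prod_{i\in A}r_i\Big\rangle_x=\sum_{B\supseteq A}x(B).
$$

All the distributions we compare have the same means $\bar r_i>0$. We write

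$$
\delta=\frac1N\sum_i\bar r_i,\qquad \bar r_A=\prod_{i\in A}\bar r_i,\qquad \mu_x(A)=\frac{m_x(A)}{\bar r_A}.
$$

The normalized moments $\mu_x$ carry the same information as the normalized correlation coefficients $\rho^x_B=\langle\prod_{i\in B}(r_i/\bar r_i-1)\rangle_x$ of [3], because $\mu_x(A)=\sum_{B\subseteq A}\rho^x_B$. In the notation of that paper, $\mu_x(ij)=1+\rho^x_{ij}$ and $\mu_x(ijk)=1+\tilde\rho^x_{ijk}$.

Let $p_{true}$ be the true distribution and $p_{ind}$ the product of its marginals. Let $p_{pair}$ be any distribution with the same first and second moments as $p_{true}$. Goodness of fit is measured by

$$
\Delta_N=\frac{D_{KL}(p_{true}\|p_{pair})}{D_{KL}(p_{true}\|p_{ind})},
$$

with divergences in bits. Since probabilities sum to one,

$$
D_{KL}(p\|q)=\frac1{\ln2}\sum_A\phi\big(p(A),q(A)\big),\qquad \phi(a,b)=a\ln\frac ab-a+b, \tag{1}
$$

where $\phi(0,b)=b$. The function $f(x,y)$ of [3] is $\phi(1+x,1+y)$.

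### 2.2 The perturbative regime

The small parameter is $N\delta$, the expected number of active neurons. The result of [3] also rests on an assumption, stated informally in its Sec. 2.5, that the normalized correlations are not pathological. We use the following precise version. Call a pair $(p,q)$ *regular at order $k$*, with constant $K\ge1$, if

$$
\mu_x(A\cup j)\le K\mu_x(A)\qquad\text{for } x=p,q,\quad |A|\le k,\quad j\notin A, \tag{C1}
$$

$$
p(A)\le e^{K|A|^3}\,q(A)\qquad\text{for } |A|\ge k. \tag{C2}
$$

The first condition says that observing a few spikes raises the probability of another to at most $K$ times its baseline. The second prevents the model from all but excluding a pattern that really occurs.

These conditions cover the setting of [3], where the normalized correlations stay fixed as the bins shrink. More generally, suppose that $D_{KL}(p\|q)$ is finite and that every nonzero normalized moment of $p$ and $q$ lies in $[1/C,C]$. Then both conditions hold with $K=2C^2$ whenever $KN\delta\le1/2$, for any $N$ (Sec. 5.4). In particular, the correlations need not be weak.

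### 2.3 Only one spike count matters

**Theorem.** *Let $k\ge2$. Suppose that $m_p(A)=m_q(A)$ for $|A|<k$, that $(p,q)$ is regular at order $k$ with constant $K$, and that $KN\delta\le1/2$. Then*

$$
D_{KL}(p\|q)=\frac1{\ln2}\sum_{|A|=k}\bar r_A\,\phi\big(\mu_p(A),\mu_q(A)\big)+O\big((N\delta)^{k+1}\big), \tag{2}
$$

*and the sum is $O((N\delta)^k)$. The implied constants depend only on $K$ and $k$.*

The reason is as follows. Patterns with fewer than $k$ spikes have nearly equal probabilities under $p$ and $q$, and $\phi$ is quadratic in the difference. Patterns with more than $k$ spikes are too rare to matter. For patterns with exactly $k$ spikes, the probabilities can be replaced by moments, because a further spike is unlikely.

Taking $k=2$ and $k=3$ gives the main result of [3], its Eqs. (7) and (8).

**Corollary.** *Suppose that $(p_{true},p_{ind})$ is regular at order 2 and $(p_{true},p_{pair})$ at order 3, both with constant $K$, and that $KN\delta\le1/2$. Then*

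$$
D_{KL}(p_{true}\|p_{ind})=g_{ind}\,N(N-1)\,\delta^2+O\big((N\delta)^3\big), \tag{3a}
$$

$$
D_{KL}(p_{true}\|p_{pair})=g_{pair}\,N(N-1)(N-2)\,\delta^3+O\big((N\delta)^4\big), \tag{3b}
$$

*where*

$$
g_{ind}=\frac{1}{N(N-1)\ln2}\sum_{|A|=2}\frac{\bar r_A}{\delta^2}\,\phi\big(\mu_{true}(A),1\big),
$$

$$
g_{pair}=\frac{1}{N(N-1)(N-2)\ln2}\sum_{|A|=3}\frac{\bar r_A}{\delta^3}\,\phi\big(\mu_{true}(A),\mu_{pair}(A)\big).
$$

*If also $g_{ind}\ge g_0>0$, then for $N\delta$ small enough in terms of $K$ and $g_0$,*

$$
\Delta_N=\frac{g_{pair}}{g_{ind}}\,(N-2)\,\delta+O\big((N\delta)^2\big). \tag{4}
$$

*The implied constants depend only on $K$ and, in Eq. (4), on $g_0$.*

The prefactors are those of [3]. They are averages, over pairs and over triplets, of quantities determined by the relative rates $\bar r_i/\delta$ and the normalized correlations. They have no other dependence on $N$ or on the bin size.

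### 2.4 The maximum entropy model

The corollary applies to any regular pairwise model. The usual choice is the one with the largest entropy,

$$
p_{maxent}(\mathbf r)=\frac1Z\exp\Big[\sum_ih_ir_i+\sum_{i<j}J_{ij}r_ir_j\Big], \tag{5}
$$

where $J_{ij}=-\infty$ for a pair that never fires together. For small enough bins, its regularity follows from assumptions on the true distribution alone.

**Proposition.** *Suppose that $p_{true}$ satisfies (C1) with $k=3$, that $\mu_{true}(A)\le e^{K|A|^3}$ for all $A$, and that every nonzero $\mu_{true}(ij)$ is at least $1/K$. There are constants $c>0$ and $K'$, depending only on $K$, such that if*

$$
N\delta\le c\,(4K)^{-N}, \tag{6}
$$

*then the hypotheses for Eq. (3) hold with $p_{pair}=p_{maxent}$ and constant $K'$. Moreover, up to factors $1+O(N\delta)$,*

$$
e^{h_i}\simeq\bar r_i,\qquad e^{J_{ij}}\simeq1+\rho_{ij},\qquad \mu_{maxent}(ijk)\simeq(1+\rho_{ij})(1+\rho_{ik})(1+\rho_{jk}). \tag{7}
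$$

The first two relations give the fields and couplings found in [3]. The third is Kirkwood's superposition formula. Equation (6) holds for every fixed population once the bins are small enough, and it allows $N$ to grow like a small multiple of $\ln(1/\delta)$.

## 3 Can the conditions be dropped?

They cannot, as three examples show. All have $\bar r_i=\delta$.

First, without (C2) the divergence can be infinite. Let $N=3$, let $p$ be independent, and set $q(A)=p(A)+(-1)^{|A|}\delta^3$. The first two moments agree and (C1) holds, but $q(123)=0$.

Second, (C1) cannot be replaced by an upper bound on the normalized moments. Let $N=3$ and $p(123)=\delta^3$, and give probability zero to the patterns with two spikes. Then $\mu_p(ij)=\delta$ and $\mu_p(123)=1$. Equation (1) gives $\ln2\cdot D_{KL}(p\|p_{ind})=3\delta^2+O(\delta^3)$. The predicted value is $3\delta^2\phi(\delta,1)$, which is off by a term of order $\delta^3\ln(1/\delta)$.

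Third, the maximum entropy model can be irregular even when $p_{true}$ is well behaved and $N\delta$ is small. Suppose that with probability $1/2$ all neurons are silent, and that otherwise they fire independently with probability $2\delta$. This distribution satisfies the assumptions of the proposition with $K=2$. In Sec. 5.6 we show that, for small $N\delta$, its maximum entropy model has

$$
\Delta_N=1-O\left(\frac{\ln(1/\delta)}{N}\right). \tag{8}
$$

With $\delta=N^{-2}$, for instance, $N\delta\to0$ while $\Delta_N\to1$. Thus a statement that covers all $N$ with $N\delta\ll1$ must restrict the model as well as the data, and the logarithmic range allowed by Eq. (6) is optimal up to a constant factor. The cause is a rare state of high activity, a known feature of large pairwise maximum entropy models [6, 7].

## 4 Discussion

The expansions in Eqs. (3) and (4) are due to Roudi, Nirenberg and Latham. Our contribution is a proof that treats both at once, with explicit hypotheses and controlled remainders. The simplification comes from summing over patterns instead of over powers of the correlations or over clusters. Every term in Eq. (1) is nonnegative, so there are no cancellations between terms to track and no series to resum.

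The proof also explains why a good fit in this regime says little about a large system. Matching rates and pairwise correlations almost fixes the probabilities of patterns with at most two spikes, and these make up nearly all of the data. The first real test of a pairwise model comes from patterns with three spikes. The same is true at every order: a regular model that matches the moments below order $k$ has error $O((N\delta)^k)$, whatever the higher order interactions may be.

## 5 Methods

Throughout, $\eta=KN\delta\le1/2$.

### 5.1 From moments to pattern probabilities

For a distribution $x$ and a pattern $A$, define

$$
M^x_l(A)=\sum_{B\supseteq A,\ |B\setminus A|=l}m_x(B)=\sum_{B\supseteq A}\binom{|B\setminus A|}{l}\,x(B).
$$

Let $s\ge1$, and suppose that $x$ satisfies the inequality in (C1) on sets with fewer than $|A|+s$ elements. Then

$$
\Big|\,x(A)-\sum_{l=0}^{s-1}(-1)^lM^x_l(A)\Big|\ \le\ M^x_s(A)\ \le\ \eta^s\,m_x(A). \tag{9}
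$$

The first inequality is Bonferroni's. To check it, note that $x(A)$ cancels on the left. A pattern $B\supseteq A$ with $t\ge1$ extra spikes appears there with a coefficient of size

$$
\Big|\sum_{l=0}^{s-1}(-1)^l\binom tl\Big|=\binom{t-1}{s-1}\le\binom ts .
$$

For the second inequality, apply (C1) $s$ times to get $m_x(A\cup E)\le K^s\bar r_E\,m_x(A)$ for each $s$-element set $E$ disjoint from $A$. Then use $\sum_{|E|=s}\bar r_E\le(N\delta)^s$.

Under (C1), the cases $s=1$ and $A=\emptyset$ of Eq. (9) give

$$
(1-\eta)\,m_x(A)\le x(A)\le m_x(A)\qquad(|A|\le k), \tag{10}
$$

$$
\sum_{|A|=n}m_x(A)=\sum_B\binom{|B|}{n}x(B)\le\eta^n\qquad(n\le k+1). \tag{11}
$$

### 5.2 Summing the divergence by spike count

We now prove the theorem. The inequality $\ln t\le t-1$, applied to $b/a$ and to $a/b$, gives

$$
0\le\phi(a,b)\le\frac{(a-b)^2}{b}\qquad(b>0). \tag{12}
$$

Split the sum in Eq. (1) according to $n=|A|$.

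**Fewer than $k$ spikes.** Apply Eq. (9) to $p$ and to $q$ with $s=k-n$. The two alternating sums involve only moments of order below $k$, so they are equal. Hence

$$
|p(A)-q(A)|\le2\eta^{k-n}m_q(A).
$$

By Eq. (10), $q(A)\ge m_q(A)/2$. Equation (12) then gives

$$
0\le\phi\big(p(A),q(A)\big)\le8\eta^{2(k-n)}m_q(A),
$$

which also holds if $m_q(A)=0$, since then $p(A)=q(A)=0$. By Eq. (11), the patterns with $n$ spikes contribute at most $8\eta^{2k-n}\le8\eta^{k+1}$.

**More than $k$ spikes.** By (C2),

$$
0\le\phi\big(p(A),q(A)\big)\le Kn^3\big(p(A)+q(A)\big).
$$

Since $n\ge k+1\ge3$, we have $\binom n{k+1}\ge\big(\frac n{k+1}\big)^{k+1}\ge\big(\frac n{k+1}\big)^3$. By Eq. (11) at order $k+1$, all these patterns together contribute at most $2K(k+1)^3\eta^{k+1}$.

**Exactly $k$ spikes.** Put $a=m_p(A)$ and $b=m_q(A)$. By Eq. (10), $p(A)=\alpha a$ and $q(A)=\beta b$ with $\alpha,\beta\in[1-\eta,1]$. By (C2), $a\le2e^{Kk^3}b$, so both $a$ and $\phi(a,b)$ are $O(b)$. Therefore

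$$
\phi(\alpha a,\beta b)=\alpha\,\phi(a,b)+\alpha a\ln\frac\alpha\beta+(\beta-\alpha)\,b=\phi(a,b)+O(\eta b).
$$

By Eq. (11), the errors add up to $O(\eta^{k+1})$ and the terms $\phi(a,b)$ add up to $O(\eta^k)$. Finally, $\phi$ is homogeneous of degree one, so $\phi(a,b)=\bar r_A\,\phi(\mu_p(A),\mu_q(A))$.

Adding the three contributions gives Eq. (2). ∎

### 5.3 The ratio $\Delta_N$

Equation (3a) is the theorem with $k=2$ and $q=p_{ind}$, for which $\mu_q\equiv1$. Equation (3b) is the theorem with $k=3$ and $q=p_{pair}$, which also shows that $g_{pair}(N-2)\delta=O(N\delta)$. Dividing both expansions by $N(N-1)\delta^2\ge(N\delta)^2/2$, we obtain

$$
\Delta_N=\frac{g_{pair}(N-2)\delta+O((N\delta)^2)}{g_{ind}+O(N\delta)}.
$$

Since $g_{ind}\ge g_0$, Eq. (4) follows. This proves the corollary. ∎

### 5.4 Regularity from bounds on the normalized moments

Suppose that the nonzero normalized moments of $p$ and $q$ lie in $[1/C,C]$, and let $K=2C^2$. If $\mu_x(A)=0$, then $\mu_x(A\cup j)=0$. Otherwise the ratio of the two is at most $C^2$. So (C1), and with it Eq. (10), holds for sets of every size.

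If the divergence is finite and $p(A)>0$, then $q(A)>0$, and so

$$
p(A)\le m_p(A)\le C^2m_q(A)\le2C^2q(A).
$$

This implies (C2).

### 5.5 Regularity of the maximum entropy model

Here we prove the proposition. Write $p=p_{true}$ and $q=p_{maxent}$, and take $c\le1$ small enough in terms of $K$.

For $|A|\le1$, Eq. (10) uses only first and second moments, so it holds for $q$. In particular, $q(\emptyset)$ and the $q(i)$ are positive. Every distribution of the form (5) with finite parameters satisfies

$$
q(A)=q(\emptyset)\prod_{i\in A}z_i\prod_{\{i,j\}\subseteq A}u_{ij},\qquad z_i=\frac{q(i)}{q(\emptyset)},\qquad u_{ij}=\frac{q(ij)\,q(\emptyset)}{q(i)\,q(j)}, \tag{13}
$$

with $z_i=e^{h_i}$ and $u_{ij}=e^{J_{ij}}$. On a finite set, the entropy maximizer under linear constraints lies in the closure of the corresponding exponential family [8, Theorem 3.2]. So Eq. (13) holds for our $q$ by continuity.

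*Condition (C1).* Equation (10) for $|A|\le1$, together with $q(ij)\le m_p(ij)$, gives

$$
\bar r_i/2\le z_i\le2\bar r_i,\qquad u_{ij}\le4\mu_p(ij)\le4K.
$$

Hence $q(A\cup j)\le2(4K)^{|A|}\,\bar r_j\,q(A)$ for every $A$ and $j\notin A$. Iterating, summing over supersets and using Eq. (6), we find

$$
m_q(A)\le q(A)\prod_{j\notin A}\big(1+2(4K)^N\bar r_j\big)\le e^2q(A).
$$

For $|A|\le3$ it follows that

$$
m_q(A\cup j)\le e^2q(A\cup j)\le2e^2(4K)^3\,\bar r_j\,m_q(A).
$$

This is (C1) for $q$, with a constant depending only on $K$. For $p_{ind}$, (C1) is immediate.

*The parameters.* Equation (10), with this new constant, now gives $q(A)=m_q(A)(1+O(N\delta))$ for $|A|\le3$. Substituting into Eq. (13) yields Eq. (7). In particular, $u_{ij}\ge\mu_p(ij)/4$.

*Condition (C2).* Let $|A|=n\ge2$ and $p(A)>0$. Every pair in $A$ then has $\mu_p(ij)\ge1/K$. Therefore

$$
q(A)\ge2^{-n-1}(4K)^{-\binom n2}\,\bar r_A,\qquad p_{ind}(A)\ge(1-N\delta)\,\bar r_A\ge\bar r_A/2.
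$$

Since $p(A)\le m_p(A)\le e^{Kn^3}\bar r_A$, (C2) holds for both models with a constant depending only on $K$. Let $K'$ be the largest of these constants, and decrease $c$ so that $K'N\delta\le1/2$. ∎

### 5.6 A population on which the maximum entropy model fails

For the third example of Sec. 3, $\mu_{true}(A)=2^{|A|-1}$ for nonempty $A$. When $N\delta\le1/4$, this gives $p_{true}(A)\le2^{|A|}p_{ind}(A)$ for such $A$, and the theorem applies with $k=K=2$. Write $S$ for entropy. Since $\phi(2,1)>0$, there is an absolute constant $c_1>0$ such that, for small $N\delta$,

$$
S_{ind}-S_{true}=D_{KL}(p_{true}\|p_{ind})\ge c_1(N\delta)^2.
$$

Now consider a second distribution. With probability $t$ all neurons fire, and otherwise they fire independently with probability $a$, where

$$
t=\frac{\delta^2}{(1-\delta)^2+\delta^2},\qquad a=\delta-\frac{\delta^2}{1-\delta}.
$$

We have $(1-t)(1-a)=1-\delta$ and $(1-t)(1-a)^2=1-2\delta+2\delta^2$, so its first and second moments are those of $p_{true}$. With $H$ the binary entropy function, concavity of entropy gives

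$$
S_{ind}\ge S_{maxent}\ge(1-t)\,N H(a)=S_{ind}-O\big(N\delta^2\ln(1/\delta)\big).
$$

Because $\ln p_{maxent}$ is quadratic in the $r_i$, we also have $D_{KL}(p_{true}\|p_{maxent})=S_{maxent}-S_{true}$. Thus

$$
1-\Delta_N=\frac{S_{ind}-S_{maxent}}{S_{ind}-S_{true}}=O\left(\frac{\ln(1/\delta)}N\right),
$$

which is Eq. (8).
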